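# The Exchange Rate between Labeled and Unlabeled Data in Conditional Generation through Sufficient Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient representation splits conditional generation into a latent stage, learned from $n$ labeled samples, and a decoding stage, learned from $N$ unlabeled samples. The existing error bound for this scheme adds one term for each stage. We determine the minimax rate of class-conditional generation through a given, normalized representation, up to a logarithmic factor. The result covers all $N\ge n$, all Hölder smoothness levels and all Hölder integral probability metrics, including total variation and the Wasserstein distance. In general the rate is not additive. It has phases in which powers of $n$ and $N$ multiply, and reaching the optimal label rate can take polynomially more unlabeled data than learning the data distribution to the same accuracy. The optimal estimator filters the labeled information through eigenspaces learned from pairs of unlabeled samples. We also determine the minimax rate when the two stages are fitted on separate samples. Every such procedure can be polynomially worse than ignoring both the representation and the unlabeled data.

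## 1 Introduction

Conditional generation requires an estimate of the law of an object $X$ given a label $Y$. Labels are often scarce, whereas unlabeled objects are plentiful. Liu, Jiao and Huang (2026) exploit this imbalance through a *sufficient representation* $R$, for which $X\perp\!\!\!\perp Y\mid R$. Their method, RepG, learns $P_{R\mid Y}$ from labeled data, learns $P_{X\mid R}$ without labels, and composes the two. They bound its error by the sum of a labeled and an unlabeled term. Their lower bound concerns direct supervised generation, so the limits of the semi-supervised problem itself remain open. How much unlabeled data does it take to save a given number of labels, and can the two stages be learned separately?

We answer both questions for a finite label set. The difficulty is that the class probabilities and the decoder may oscillate *together* at latent scales too fine for either to be estimated. Their product then changes $P_{X\mid Y}$ at coarse scales.

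For example, suppose that $X\in[0,1]^d$ has a bounded density, $d\ge3$, and that $R$ consists of $k<d$ of its coordinates and is uniformly distributed. Suppose also that the class probabilities are $\beta$-smooth in $R$, with $\beta<k/2$. We show that the minimax Wasserstein risk is, up to a logarithmic factor,

$$
n^{-\frac12}+n^{-\frac{\beta+1}{2\beta+k}}+N^{-\frac1d}
+n^{-\frac12}\Big(\frac{n}{N^{2\beta/k}}\Big)^{\frac{d-2}{4d-2k}}
+n^{-\frac12}\Big(\frac{n^{k}}{N^{4\beta}}\Big)^{\frac{d-2}{2d(k-2\beta)}}.
$$

The first three terms are the costs of the separate stages. The last two come from their interaction, and each of them can dominate.

Minimax rates under Wasserstein and adversarial losses are known for unconditional estimation (Uppal et al., 2019; Niles-Weed and Berthet, 2022) and for supervised conditional estimation (Tang and Yang, 2025; Park et al., 2026). Chong and Feng (2026) and Su et al. (2026) study other semi-supervised generators. Technically, the closest work concerns quadratic and bilinear functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009) and their local versions (Kennedy et al., 2024). From it we borrow second-order corrections and priors with shared random signs. Our target consists of many bilinear functionals at once, and correcting them one at a time does not give the optimal bound. We therefore add a spectral step, related to Gram-matrix methods for very wide matrices (Florescu and Perkins, 2016; Cai et al., 2021).

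We make four contributions.

1. We construct an estimator that corrects a two-stage pilot at fine latent scales and filters the corrections using unlabeled data.
2. We prove matching upper and lower bounds in $(n,N)$, up to a logarithmic factor, which reveal the interaction phases.
3. We derive explicit rates and the amount of unlabeled data needed for the parametric label rate.
4. We determine the minimax rate of procedures that use the labeled sample only through the pairs $(R,Y)$.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** We write $\mathcal H^\tau(B)$ for the Hölder ball of order $\tau$ and radius $B$ on a unit cube. For $\tau=0$ it consists of the measurable functions bounded by $B$. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2$ norm, and $\|\cdot\|_F$ the Hilbert–Schmidt norm. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed model parameters. We put $\lambda=\log N$.

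## 2 Conditional generation through a sufficient representation

### 2.1 Model and loss

Let $Y\in\{1,\dots,K\}$ with $K\ge 2$, let $R\in[0,1]^k$, and let $U\in[0,1]^{d-\ell}$. Here $\ell$ is the number of latent coordinates that belong to the target $X\in[0,1]^d$. We treat two cases.

- **$\ell=k<d$ and $X=(R,U)$.** The representation is a function of $X$. A nonlinear representation reduces to this case if it can be completed to a smooth change of coordinates onto the cube.
- **$\ell=0$ and $X=U$, with any $k,d\ge1$.** This covers randomized encoders. It also covers objects that are encoded by $R$ and evaluated through a $d$-dimensional summary $X$.

Fix $\alpha\ge0$, $\beta>0$ and $B\ge2K$.

**Assumption 1.** $R$ is uniform on $[0,1]^k$, and $(R,U)$ has a density $p\in\mathcal H^\alpha(B)$.

**Assumption 2.** For each $y$, $\mathbb P(Y=y\mid R,U)=\eta_y(R)$ with $\eta_y\in\mathcal H^\beta(B)$, and $\mathbb P(Y=y)\ge1/B$.

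A prescribed latent law is natural here. RepG uses the representations of Huang et al. (2024), which are trained to be standard Gaussian and hence uniform after a coordinatewise transformation. Unlike Liu et al. (2026), we impose smoothness on densities and not on velocity fields.

We observe $n$ copies of $(R,X,Y)$ and $N$ copies of $(R,X)$, all independent, with $N\ge n\ge3$. For $\gamma\ge0$ and a signed measure $\xi$ on $[0,1]^d$, let
$$\|\xi\|_*=\sup_{f\in\mathcal H^\gamma(1)}\Big|\int f\,d\xi\Big|.$$
Up to constants, $\gamma=0$ gives total variation and $\gamma=1$ gives the Wasserstein distance $W_1$. The minimax risk is
$$
\mathfrak M(n,N)=\inf_{\widehat P}\ \sup\ \mathbb E\sum_y\mathbb P(Y=y)\,\|\widehat P_y-P_{X\mid Y=y}\|_*,
$$
where the supremum is over all laws satisfying Assumptions 1 and 2.

### 2.2 Multiscale error decomposition

Fix a class $y$ and write $\eta=\eta_y$. Define the decoding operator by $T\xi=p\,\xi$ if $\ell=k$, and by $T\xi=\int p(r,\cdot)\xi(r)\,dr$ if $\ell=0$. Then $P_{X\mid Y=y}$ has density $T\eta/\mathbb P(Y=y)$.

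Fix an integer $\nu\ge\max(\alpha,\beta,\gamma)$. For $L=1,2,4,\dots$, let $\Pi_L$ be the orthogonal projection in $L^2([0,1]^d)$ onto piecewise polynomials of coordinatewise degree at most $\nu$ on the dyadic cubes of side $1/L$. Let $\Xi_L=\Pi_L-\Pi_{L/2}$, with $\Xi_1=\Pi_1$. Define $S_M$ in the same way as $\Pi_M$, but on $[0,1]^k$ and with degree $2\nu$. We use the same symbols for the projection kernels.

Taylor's theorem gives $\|f-\Pi_Lf\|_\infty\lesssim L^{-\tau}$ for $f\in\mathcal H^\tau(B)$ and $\tau\le\nu$, and likewise for $S_M$. Hence, for every $e\in L^2$ and every level $L'$,
$$
\|e\|_*\lesssim\sum_{L\le L'}L^{-\gamma}\|\Xi_Le\|+(L')^{-\gamma}\|(I-\Pi_{L'})e\|.\tag{2.1}
$$

The function $\Xi_LT(S_M-S_{M/2})\eta$ is the effect of latent resolution $M$ on output resolution $L$. To each pair $(L,M)$ we attach
$$
D=L^d,\qquad m=M^k,\qquad \Lambda=L^\ell,\qquad A=(L\vee M)^{-\alpha},\qquad b=M^{-\beta},
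$$
$$
v=\frac1n\min\Big(1,\frac mN\Big),\qquad \Delta=\frac{\sqrt{Dm}}N .
$$
Here $A$ and $b$ are the amplitudes of the decoder and of the class probability. The quantity $v$ is the variance per estimated coefficient, and $\Delta$ is the noise level of a Gram matrix estimated from unlabeled pairs. The squared error attributable to the pair will be
$$
\mathcal E(L,M)=\min\Big\{A^2b^2,\ \ Dv,\ \ Ab\sqrt{\Lambda v}+b^2\Delta\Big\}.\tag{2.2}
$$

## 3 Semi-supervised estimation with spectral filtering

Take three disjoint parts of the unlabeled sample, each of size $\lfloor N/3\rfloor$, with empirical means $\mathbb P_0,\mathbb P_1,\mathbb P_2$. Let $M_1$, $M_2$ and $L_1$ be the largest powers of two not exceeding $n^{1/(2\beta+k)}$, $N^{1/k}$ and $N^{1/(2\alpha+d)}$, respectively. Let $M_3$ be the smallest power of two with $M_3^k>N^2$. Put $L_0=M_1$ if $\ell=k$, and $L_0=L_1$ if $\ell=0$.

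### 3.1 Two-stage pilot

Let
$$\widehat\eta_M(r)=\frac1n\sum_{i=1}^n1\{Y_i=y\}S_M(r,R_i),\qquad \widehat p(x)=\mathbb P_0\,\Pi_{L_1}(x,X).$$
The pilot estimate of $TS_{M_1}\eta$ is
$$
\widehat q_0=\mathbb P_0\big[\widehat\eta_{M_1}(R)\,\Pi_{L_1}(\cdot,X)\big]+1\{\ell=k\}\,(I-\Pi_{L_1})(\widehat\eta_{M_1}\widehat p).
$$

### 3.2 Fine-scale corrections

Fix $L\le L_0$. If $\ell=k$, divide the latent cube into dyadic *cells* of side $\min(1,2/L)$. If $\ell=0$, the whole latent cube is the only cell. In both cases the number of cells is of order $\Lambda$.

Fix a cell. Let the vector $\psi$ list an orthonormal basis of the functions in the range of $\Xi_L$ that vanish unless $r$ lies in the cell. For $M>M_1$, let $\varphi_M$ list such a basis for $S_M-S_{M/2}$, with each element supported on a dyadic cube of side $2/M$. Define
$$
V_M=\mathbb E\,\psi(X)\varphi_M(R)^\top,\qquad G_M=V_MV_M^\top,\qquad h_M=\int\eta\,\varphi_M .
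$$
In this cell, $\Xi_LT(S_M-S_{M/2})\eta$ has coefficient vector $V_Mh_M$.

We group the latent levels into *bands*. Each level in $(M_1,M_2]$ forms its own band, and all levels above $M_2$ form the last band. The target of a band is $\theta=\sum_{M\in\text{band}}V_Mh_M$. It is estimated without bias by
$$
\widetilde\theta=
\begin{cases}
\mathbb P_0\big[\psi(X)(\widehat\eta_M-\widehat\eta_{M/2})(R)\big]&\text{for the band }\{M\},\\[3pt]
n^{-1}\sum_i1\{Y_i=y\}\psi(X_i)-\mathbb P_0\big[\psi(X)\widehat\eta_{M_2}(R)\big]&\text{for the last band.}
\end{cases}
$$

### 3.3 Learning the filter from unlabeled pairs

The vector $V_Mh_M$ lies in an ellipsoid determined by $G_M$. This matrix has small trace, so the ellipsoid has few long axes. Moreover, $G_M$ can be estimated even when $V_M$ cannot.

Let $\widehat V_M^{(j)}=\mathbb P_j\,\psi\varphi_M^\top$ for $j=1,2$. If $\Delta\le A^2$, let $\widehat G_M$ be the symmetric part of $\widehat V_M^{(1)}\widehat V_M^{(2)\top}$. Otherwise let $\widehat G_M=0$. For a band, put
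$$
\widehat\Gamma=\sum_M b^2\widehat G_M,\qquad
\tau=A_0b_0\sqrt{\Lambda v}+C_1\lambda^3\Big\{\frac DN+\max_M\, b^2(A^2\wedge\Delta)\Big\}.
$$
The sum and the maximum run over the levels $M\le M_3$ of the band, $A_0$ and $b_0$ refer to its lowest level, and $C_1$ is a large constant. Note that $v$ is constant on each band. Let $\widehat W$ be the projection onto the eigenvectors of $\widehat\Gamma$ with eigenvalue greater than $\tau$.

**Algorithm 1 (spectrally filtered conditional generation).** For each class $y$:

1. Compute the pilot $\widehat q_0$.
2. For each $L\le L_0$, each cell and each band, compute $\widetilde\theta$. Set $W=0$, $I$ or $\widehat W$ according to whether $A_0^2b_0^2$, $Dv$ or $\tau$ is smallest.
3. Set $\widehat q=\widehat q_0+\sum(W\widetilde\theta)^\top\psi$, summing over all terms from step 2.
4. Let $\widehat\pi$ be the larger of $1/B$ and the empirical frequency of $y$. Return a probability measure $\widehat P_y$ that minimizes $\|\widehat P_y-\widehat q/\widehat\pi\|_*$ to within $n^{-1/2}$.

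For fixed model parameters, steps 1–3 take time polynomial in $N$ and use $\gamma$ only through $\nu$. Step 4 is a convex projection.

## 4 Theoretical results

Assumptions 1 and 2 hold throughout.

### 4.1 Error analysis of the filter

**Lemma 1.** *Fix $C_2>0$. There is a constant $C$ such that, for each $L\le L_0$, each cell and each $M\in(M_1,M_3]$, with probability at least $1-N^{-C_2}$,*
$$
|z^\top(\widehat G_M-G_M)z|\le\tfrac12z^\top G_Mz+C\lambda^2\Big(\frac DN+A^2\wedge\Delta\Big)\quad\text{for all unit vectors }z.
$$

The bound remains informative when $m\gg N$, in which case almost all latent bins are empty. The information then comes from the rare pairs of samples that share a bin.

**Lemma 2.** *For each $L\le L_0$ and each band,*
$$
\sum_{\rm cells}\mathbb E\|W\widetilde\theta-\theta\|^2\lesssim\frac\Lambda n+\lambda^2\min\{A_0^2b_0^2,\ Dv,\ \tau\}.
$$

### 4.2 Minimax rate for conditional generation

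Define the additive rate and the full rate by
$$
\rho_0=n^{-1/2}+1\{\ell=k\}\,n^{-\frac{\beta+\gamma}{2\beta+k}}+N^{-\frac{\alpha+\gamma}{2\alpha+d}},\qquad
\rho=\rho_0+\sup_{1\le L^d\le M^k}L^{-\gamma}\sqrt{\mathcal E(L,M)} .
$$
The supremum is over real $L$ and $M$.

**Theorem 1 (upper bound).** *For all $N\ge n\ge3$, Algorithm 1 satisfies*
$$\max_y\mathbb E\|\widehat P_y-P_{X\mid Y=y}\|_*\lesssim(\log N)^5\rho .$$

**Theorem 2 (lower bound).** *For all $N\ge n\ge3$, $\ \mathfrak M(n,N)\gtrsim\rho$. This also holds when $\beta=0$.*

Together, these theorems identify $\rho$ as the minimax rate. The two summands in the last entry of (2.2) correspond to different obstructions.

- **Masking**, the term $Ab\sqrt{\Lambda v}$. The decoder oscillates in many output directions, and the unlabeled data carry no information on which combination is tied to the label.
- **Hiding**, the term $b^2\Delta$. The decoder oscillates in a single direction, too weakly for pairs of unlabeled samples to reveal it.

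**Remark 1.** Sufficiency alone cannot be exploited with any finite unlabeled sample. Take $\alpha=\beta=0$, $D=n$ and $M\to\infty$ in Theorem 2. Then $\mathfrak M(n,N)\gtrsim n^{-\gamma/d}$ uniformly in $N$. For $0<\gamma<d/2$, this is the supervised rate without a representation.

### 4.3 Explicit rates

Write $s=\alpha+\beta$. The supremum simplifies when $\alpha\le\beta$, which includes equal smoothness and merely bounded densities.

**Corollary 4.1.** *Let $\alpha\le\beta$.*

*(a) We have $\rho\lesssim\rho_0+N^{-s/k}$. In particular, $\rho\asymp\rho_0$ if $\frac sk\ge\min\{\frac12,\frac{\alpha+\gamma}{2\alpha+d}\}$.*

*(b) If $k\le d$, $s<k/2$ and $\gamma<d/2$, then $\rho\asymp\rho_0+\rho_{\rm mask}+\rho_{\rm hide}$, where*
$$
\rho_{\rm mask}=n^{-\frac12}\Big(\frac n{N^{2s/k}}\Big)^{\frac{d-2\gamma}{4d-2\ell}},\qquad
\rho_{\rm hide}=n^{-\frac12}\Big(\frac{n^{4\alpha+k}}{N^{4s}}\Big)^{\frac{d-2\gamma}{2d(k+2\alpha-2\beta)}} .
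$$

Thus the interaction matters when the smoothness is small relative to the latent dimension. Without the filter, the last entry of (2.2) is unavailable. In part (b) the upper bound would then contain $n^{-1/2}(nN^{-2s/k})^{(d-2\gamma)/(2d)}$, which is polynomially larger than both interaction terms when $N=n^t$ and $1<t<k/(2s)$.

**Corollary 4.2.** *Let $\alpha\le\beta$, $\gamma<d/2$ and $\alpha+\gamma>0$. Suppose that $\ell=0$ or $k\le2\gamma$, and let $N\asymp n^t$. Then $\rho\asymp n^{-1/2}$ if and only if*
$$
t\ge\max\Big\{\frac{2\alpha+d}{2(\alpha+\gamma)},\ \frac k{2(\alpha+\beta)}\Big\}.
$$
*Below this threshold, $\rho$ exceeds $n^{-1/2}$ by a power of $n$.*

The first entry is the cost of learning $P_X$ to accuracy $n^{-1/2}$. The second is the cost of making use of sufficiency. In this setting the condition for additivity in Corollary 4.1(a) is therefore also necessary.

### 4.4 Minimax rate for separately fitted stages

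Let $\mathfrak M_{\rm sep}(n,N)$ be the minimax risk over procedures that use only the pairs $(R_i,Y_i)$ and the unlabeled sample. They include every two-stage generator whose decoder is trained on the unlabeled sample alone, whatever its architecture. The same data structure arises with surrogate outcomes (Athey et al., 2019).

**Theorem 3.** *Define $\rho_{\rm sep}$ in the same way as $\rho$, but with $v=m/(nN)$. Then*
$$
\rho_{\rm sep}\lesssim\mathfrak M_{\rm sep}(n,N)\lesssim(\log N)^5\rho_{\rm sep}.
$$
*In particular, $\mathfrak M_{\rm sep}(n,N)\gtrsim(nN)^{-s/(2s+k)}$ for every $\gamma$.*

The difference from Theorem 1 arises at latent scales with $m>N$. At those scales, a labeled object says more about the decoder at its own code than the whole unlabeled sample does. RepG also pools the labeled objects into its second stage, so Theorem 3 applies to its version with a pretrained decoder.

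## 5 Examples

Both examples use $W_1$ and $N=n^t$, and ignore logarithmic factors.

**Four phases.** Let $\ell=k=2$, $d=4$, $\alpha=0$ and $\beta=1/8$. By Corollary 4.1(b), the minimax risk is $n^{-e(t)}$, with the following exponents.

| Range of $t$ | $e(t)$ | Bottleneck |
|---|---|---|
| $[1,\,6/5]$ | $t/4$ | learning $P_X$ |
| $[6/5,\,40/17]$ | $(3+t)/14$ | hiding |
| $[40/17,\,8]$ | $(16+t)/48$ | masking |
| $[8,\infty)$ | $1/2$ | labels |

**Lipschitz stages.** Let $\alpha=\beta=1$ and $k=32$, the latent dimension in the MNIST experiment of Liu et al. (2026). Evaluate ten summary coordinates, so that $\ell=0$ and $d=10$. The additive rate suggests that $N=n^3$ suffices for accuracy $n^{-1/2}$. Corollary 4.2 shows that $N=n^8$ is necessary and sufficient.

By Theorem 3, separately fitted stages have risk at least of order $n^{-(1+t)/18}$. For $t<2$ this is worse than the rate $n^{-1/6}$ of a direct density estimator that uses only the labeled objects.

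## 6 Conclusion

Sufficiency factorizes the conditional distribution, but it does not in general separate the statistical costs of the two factors. We have determined how these costs interact and given an estimator that is optimal up to a logarithmic factor. The estimator is a series estimator tuned to known smoothness, and we do not show that a neural interpolant attains the same rate. Continuous conditions, an unknown latent law and a learned representation are not covered.

## Appendix

### A. Proofs of Lemmas 1 and 2

**Preliminary bounds.** Fix $L$ and a cell. The dimension of $\psi$ is $O(D/\Lambda)$, and $\varphi_M(r)$ has $O(1)$ nonzero entries. Moreover,
$$
\|\psi\|^2\lesssim D,\quad\|\varphi_M\|^2\lesssim m,\quad\mathbb E\varphi_M\varphi_M^\top=I,\quad\mathbb E\psi\psi^\top\preceq BI,\quad\mathbb E[\psi\psi^\top\mid R]\preceq C\Lambda I,\tag{A.1}
$$
where the first two bounds are pointwise. The last bound follows from
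$$\int(z^\top\psi)^2\,du\lesssim\Lambda\qquad\text{for all }r\text{ and all unit }z.\tag{A.2}$$
For $\ell=0$, (A.2) is orthonormality. For $\ell=k$, the function $f=z^\top\psi$ is polynomial in $r$ on cubes of side $1/L$. Hence $f(r,u)^2\lesssim L^k\int f(r',u)^2dr'$, and we integrate over $u$.

Let $\mu(r)=\mathbb E[\psi(X)\mid R=r]=\int\psi\,p\,du$. We claim that
$$
\int\|\mu\|^2dr\lesssim1,\qquad\|V_M\|_F\lesssim A,\qquad\|h_M\|^2\lesssim b^2/\Lambda.\tag{A.3}
$$
By (A.2), $\|\int\psi\,e\,du\|^2\lesssim\Lambda\|e\|_\infty^2$ for any bounded $e$. The cell has volume of order $1/\Lambda$, which gives the first bound. The third follows from $\|(S_M-S_{M/2})\eta\|_\infty\lesssim b$.

For the second, note that $\|V_M\|_F\le\|(I-S_{M/2})\mu\|$. On each latent cube of side $2/M$, replace $p$ by its Taylor polynomial in $r$, or by zero if $\alpha=0$. The error is $O(M^{-\alpha})$. On this cube $\psi$ is polynomial in $r$, because $M\ge2L$ when $\ell=k$. The resulting approximation to $\mu$ therefore lies in the range of $S_{M/2}$, and $\|V_M\|_F\lesssim M^{-\alpha}$. When $\ell=0$ we also have $\|\mu(r)\|=\|\Xi_Lp(r,\cdot)\|\lesssim L^{-\alpha}$. This proves (A.3).

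Finally, $\operatorname{Var}\langle f,\widehat\eta_M\rangle\le\|f\|^2/n$ for every $f$. Thus, for any Hilbert–Schmidt map $\mathcal A$,
$$
\mathbb E\|\mathcal A(\widehat\eta_M-S_M\eta)\|^2\le\|\mathcal A\|_F^2/n,\qquad\sup_r\operatorname{Var}\widehat\eta_M(r)\lesssim m/n.\tag{A.4}
$$

**Proof of Lemma 1.** If $\Delta>A^2$, then $\widehat G_M=0$ and the claim follows from (A.3). Assume that $\Delta\le A^2\le1$, drop the subscript $M$, and put $E_j=\widehat V^{(j)}-V$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $Z$ be a random $d_1\times d_2$ matrix with $\|Z\|\le\varrho$ and $\|\mathbb EZZ^\top\|\vee\|\mathbb EZ^\top Z\|\le\sigma^2$. With probability at least $1-(d_1+d_2)e^{-x}$, the mean of $N'$ independent copies is within $C(\sigma\sqrt{x/N'}+\varrho x/N')$ of $\mathbb EZ$. All dimensions and numbers of events below are polynomial in $N$, so we take $x=C\lambda$.

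Let $P$ be a fixed orthogonal projection of rank $O(D/\Lambda)$, and let $Z=\psi(P\varphi)^\top$. By (A.1), $\varrho\lesssim\sqrt{Dm}$ and $\sigma^2\lesssim\Lambda\operatorname{rank}P+D\lesssim D$. Hence
$$
\|E_jP\|\lesssim\epsilon:=\lambda\big(\sqrt{D/N}+\Delta\big).\tag{A.5}
$$
Applied to the coordinate projections, this bounds every column of $E_2$. Since $\varphi(r)$ has $O(1)$ nonzero entries, $\sup_r\|E_2\varphi(r)\|\lesssim\sqrt m\,\epsilon$. For $Z=\psi\varphi^\top$ we have $\sigma^2\lesssim D+m$, so
$$\|E_2\|\lesssim\lambda\big(\sqrt{(D+m)/N}+\Delta\big).$$

Now condition on $\mathbb P_2$ and take $Z=\psi(E_2\varphi)^\top$. Then $\varrho\lesssim\sqrt{Dm}\,\epsilon$ and
$$\sigma^2\lesssim\Lambda\|E_2\|_F^2+D\|E_2\|^2\lesssim D\|E_2\|^2.$$
Using $\Delta\le1$, we obtain
$$
\|E_1E_2^\top\|\lesssim\lambda\big(\sqrt{D/N}\,\|E_2\|+\Delta\epsilon\big)\lesssim\lambda^2(D/N+\Delta).
$$
Let $P$ project onto the row space of $V$. Then
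$$
z^\top(\widehat G-G)z=\langle V^\top z,\,P(E_1+E_2)^\top z\rangle+z^\top E_1E_2^\top z .
$$
By (A.5), the first term is at most $\frac12z^\top Gz+C\epsilon^2$ in absolute value. Since $\epsilon^2\lesssim\lambda^2(D/N+\Delta)$, the lemma follows. ∎

**Proof of Lemma 2.** We first show that every fixed orthogonal projection $W$ satisfies
$$
\mathbb E\|W(\widetilde\theta-\theta)\|^2\lesssim1/n+v\operatorname{rank}W.\tag{A.6}
$$
Let $\xi=\widehat\eta_M-\widehat\eta_{M/2}$ for a single level, and $\xi=\widehat\eta_{M_2}$ for the last band. In both cases $\sup_r\mathbb E\xi(r)^2\lesssim Nv$. This follows from (A.4), because $b^2\le m/n$ for $M>M_1$, and $N\ge n$.

Given the labeled data, $\mathbb P_0[\psi\xi]$ has mean $\int\mu\xi$, and its expected conditional covariance is $\preceq CvI$. The vector $\int\mu\xi$ has total variance $O(1/n)$ by (A.3) and (A.4). The additional labeled average in the last band has covariance $\preceq BI/n=BvI$. This proves (A.6).

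By (A.3) and a geometric sum, $\|\theta\|^2\lesssim A_0^2b_0^2/\Lambda$. Summing over cells settles the case $W=0$, and (A.6) settles $W=I$.

For $W=\widehat W$, let $\Gamma=\sum b^2G_M$, summed over the same $O(\lambda)$ levels as $\widehat\Gamma$. Then $\operatorname{tr}\Gamma\lesssim A_0^2b_0^2$. For large $C_1$, Lemma 1 shows that, outside an event of probability $O(\lambda N^{-C_2})$,
$$|z^\top(\widehat\Gamma-\Gamma)z|\le\tfrac12z^\top\Gamma z+\tfrac12\tau\qquad\text{for all unit }z.$$
Thus $z^\top\Gamma z\ge\tau/3$ on the range of $\widehat W$, and $z^\top\Gamma z\le3\tau$ on its kernel. The first inequality gives
$$v\operatorname{rank}\widehat W\lesssim vA_0^2b_0^2/\tau\le\tau/\Lambda.$$
The second, together with (A.3), gives $\|(I-\widehat W)V_Mh_M\|^2\lesssim\tau/\Lambda$ for each level $M\le M_3$ of the band.

In the last band, the levels above $M_3$ contribute at most $CA^2b^2/\Lambda$ in squared norm, with $A$ and $b$ evaluated at $M_3$. Since $\Delta>1$ at $M_3$, this is also $O(\tau/\Lambda)$. Hence $\|(I-\widehat W)\theta\|^2\lesssim\lambda^2\tau/\Lambda$.

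The projection $\widehat W$ is independent of $\widetilde\theta$, so (A.6) applies conditionally. On the exceptional event the conditional risk is at most polynomial in $N$, and its contribution is negligible for large $C_2$. Summing over cells completes the proof. ∎

### B. Proof of Theorem 1

We use two elementary bounds:
$$
L^{-\gamma}\sqrt{\Lambda/n}\lesssim\rho_0\quad(L\le L_0),\qquad L^{-\gamma}\min\{L^{-\alpha},\sqrt{D/N}\}\lesssim\rho_0\quad(L\ge1).\tag{B.1}
$$

**The pilot.** Put $\xi=\widehat\eta_{M_1}$, so that $\mathbb E\|\xi\|^2\lesssim1$. For $L\le L_1$, a conditional variance bound gives $\mathbb E\|\Xi_L(\widehat q_0-T\xi)\|^2\lesssim D/N$. Also,
$$\mathbb E\|(I-\Pi_{L_1})(\widehat q_0-T\xi)\|^2\lesssim L_1^{-2\alpha}.$$
For $\ell=0$ this follows from the smoothness of $p(r,\cdot)$. For $\ell=k$ it follows from $\sup_x\mathbb E(\widehat p-p)^2(x)\lesssim L_1^{-2\alpha}$ and the independence of $\xi$ and $\widehat p$. By (2.1), $\mathbb E\|\widehat q_0-T\xi\|_*\lesssim\lambda\rho_0$.

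Next let $e=T(\xi-S_{M_1}\eta)$. If $\ell=0$, then $\|T\|_F\le B$, so $\mathbb E\|e\|^2\lesssim1/n$ by (A.4). If $\ell=k$, summing (A.3) over cells gives $\|\Xi_LT\|_F^2\lesssim\Lambda$. Hence $\mathbb E\|\Xi_Le\|^2\lesssim\Lambda/n$, while $\mathbb E\|e\|^2\lesssim M_1^k/n$, and we apply (2.1) with $L'=M_1$. In both cases,
$$\mathbb E\|\widehat q_0-TS_{M_1}\eta\|_*\lesssim\lambda\rho_0 .$$

**The corrections.** Apply (2.1) with $L'=L_0$ to $\widehat q-\widehat q_0-T(\eta-S_{M_1}\eta)$. The last term of (2.1) is $O(M_1^{-\beta-\gamma})$ if $\ell=k$, and $O(L_1^{-\alpha-\gamma})$ if $\ell=0$. Both are $O(\rho_0)$.

By Lemma 2 and the definition of $\tau$, the mean squared error of each band at level $L$ is at most
$$
C\lambda^5\Big\{\frac\Lambda n+\min\Big(L^{-2\alpha},\frac DN\Big)+\max_{M_1<M\le M_3}\mathcal E(L,M)\Big\}.\tag{B.2}
$$
If $m<D$, then $Ab\sqrt{\Lambda v}\le\sqrt{(\Lambda/n)(m/N)}\le\Lambda/n+D/N$, and $b^2\Delta\le D/N$. Since also $A^2b^2\le L^{-2\alpha}$, such levels are absorbed by the first two terms of (B.2). The other levels appear in the definition of $\rho$.

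By (B.1), each band at each level therefore contributes $O(\lambda^{5/2}\rho)$ to (2.1). There are $O(\lambda^2)$ such contributions, so $\mathbb E\|\widehat q-T\eta\|_*\lesssim\lambda^5\rho$.

**Normalization.** With $\pi=\mathbb P(Y=y)$,
$$\|\widehat q/\widehat\pi-T\eta/\pi\|_*\le B\|\widehat q-T\eta\|_*+B|\widehat\pi-\pi|,$$
and $\mathbb E|\widehat\pi-\pi|\le n^{-1/2}$. Step 4 at most doubles this error and adds $n^{-1/2}$. ∎

### C. Proof of Theorem 2

Choose nonzero smooth functions $w$ and $\omega$, bounded by one and compactly supported in $(0,1)^k$ and $(0,1)^{d-\ell}$, respectively. We require that $\int\omega=0$ and that $w$ is orthogonal to all polynomials of coordinatewise degree at most $2\nu+2$.

For dyadic $L$ and $M$, let $w_i$ be the copy of $w$ on the $i$th latent *bin* of side $1/M$. Let $\omega_j$ be the copy of $\omega$ on the $j$th $u$-cube of side $1/L$. If $\ell=k$, the cells are now the $\Lambda$ latent cubes of side $1/L$, and $\chi_o$ is the copy of $\prod_{l}\{r_l(1-r_l)\}^{\nu+1}$ on the cell $o$, extended by zero. If $\ell=0$, there is one cell and $\chi_o=1$.

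For small $c$, every signed sum $cL^{-\gamma}\sum\pm\chi_o\omega_j$ is a function of $x$ in $\mathcal H^\gamma(1)$. We always set $\eta_2=2/K-\eta_1$ and $\eta_y=1/K$ for $y>2$, and bound the error for class 1.

**Step 1: the additive terms.** These follow from the two-point and Assouad lemmas (Tsybakov, 2009, Chapter 2), applied to the following families indexed by signs $\sigma$.

| $p$ | $\eta_1-1/K$ | Test functions | Lower bound |
|---|---|---|---|
| $1+cw\omega$ | $c\sigma n^{-1/2}w$ | $c\omega$ | $n^{-1/2}$ |
| $1$ (for $\ell=k$, with $M=M_1$) | $cM^{-\beta}\sum\sigma_iw_i$ | $cM^{-\gamma}\sum\pm w_i$ | $M_1^{-\beta-\gamma}$ |
| $1+cL^{-\alpha}\sum\sigma_{oj}\chi_o\omega_j$ (with $L=L_1$) | $0$ | $cL^{-\gamma}\sum\pm\chi_o\omega_j$ | $L_1^{-\alpha-\gamma}$ |

Flipping one sign changes the law of the data by $O(c^2)$, $O(c^2nM_1^{-2\beta-k})$ and $O(c^2NL_1^{-2\alpha-d})$, respectively, in squared Hellinger distance. All three are $O(c^2)$. Hence $\mathfrak M\gtrsim\rho_0$.

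**Step 2: a prior for the interaction.** Fix $(L,M)$ with $D\le m$. Changing $L$ and $M$ by bounded factors changes $\mathcal E$ by a bounded factor. We may therefore assume that both are dyadic and that $m\ge C_0D$ for a large constant $C_0$.

Divide the $D/\Lambda$ $u$-cubes into $Q$ groups of equal size, where $Q$ is a power of two. Let $\Omega_g=\sum_{j\in g}\omega_j$. Give each bin $i$ its own $H$ independent uniform signs, in one of two ways.

- *Hiding:* $H=1$, and $\zeta_{ig}$ is the same sign for all groups $g$.
- *Masking:* $H=Q$, and each group $g$ has its own sign $\zeta_{ig}$.

Let $Z_i$ be the sum of the $H$ signs of bin $i$, divided by $\sqrt H$. With further independent uniform signs $\sigma_{og}$, and with $o(i)$ the cell containing bin $i$, define
$$
p(r,u)=1+a\sum_{i,g}\sigma_{o(i)g}\,\zeta_{ig}\,w_i(r)\,\Omega_g(u),\qquad
\eta_1(r)=\frac1K+cb\sum_i\sin(Z_i)\,w_i(r).
$$
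If $0<a\le cA$ and $c$ is small, every realization satisfies Assumptions 1 and 2, with $\mathbb P(Y=1)=1/K$.

**Step 3: separation.** Let $t_{og}=\int\chi_o\Omega_g\,dP_{X\mid Y=1}$. Since $\int\chi_ow_i=0$,
$$
\sigma_{og}t_{og}=\frac{Kcab\|\omega\|^2}Q\sum_{i:\,o(i)=o}x_i\,\zeta_{ig}\sin Z_i,\qquad x_i=\int\chi_ow_i^2 .
$$
Here $0\le x_i\le1/m$ and $\sum x_i\gtrsim1/\Lambda$. Moreover,
$$\mathbb E\,\zeta_{ig}\sin Z_i=\sin(H^{-1/2})\cos^{H-1}(H^{-1/2})\gtrsim H^{-1/2}.$$
The sum over $i$ thus has mean $\gtrsim1/(\Lambda\sqrt H)$ and variance at most $1/(\Lambda m)$. Since $\Lambda H\le D\le m/C_0$, Chebyshev's inequality shows that, with probability at least $7/8$,
$$
\sigma_{og}t_{og}\gtrsim\frac{ab}{Q\Lambda\sqrt H}.\tag{C.1}
$$

**Step 4: indistinguishability.** We compare the laws of the data, averaged over $\zeta$, for two arrays $\sigma$ that differ only at $(o,g)$. Replace the sample sizes by independent Poisson variables with means $n$ and $N$. Both are at least their means with probability at least $1/4$. The total variation distance for fixed sizes is therefore at most four times the one for Poisson sizes. The bins are now independent, and only the $m/\Lambda$ bins in cell $o$ are affected.

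Let $\mathfrak D(P,P')=\int(dP-dP')^2/(dP+dP')$, which is within a factor two of the squared Hellinger distance. If $P_\sigma=\frac12\sum_{\zeta=\pm1}F_\zeta\otimes F'_{\sigma\zeta}$, then $P_+\pm P_-=\frac12(F_+\pm F_-)\otimes(F'_+\pm F'_-)$. Consequently,
$$
\mathfrak D(P_+,P_-)=\tfrac12\,\mathfrak D(F_+,F_-)\,\mathfrak D(F'_+,F'_-).\tag{C.2}
$$

In an affected bin $i$, condition on the latent positions of all labeled and unlabeled points and on the group containing each $U$. Also reveal the $H-1$ signs other than $\zeta_{ig}$, which can only increase the divergence. Because $\int\omega=0$, the law of these variables depends on neither $\sigma$ nor $\zeta_{ig}$.

Conditionally, (C.2) applies with $\zeta=\zeta_{ig}$. Here $F'$ is the law of the positions $U$ inside group $g$, and $F$ is the law of the labels and of the remaining positions $U$. Let $N_g$, $N_{\rm out}$ and $N_{\rm lab}$ count the points of the bin that are in group $g$, outside it, and labeled. Subadditivity of the squared Hellinger distance gives
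$$
\mathfrak D(F'_+,F'_-)\lesssim a^2N_g,\qquad\mathfrak D(F_+,F_-)\lesssim\frac{b^2}HN_{\rm lab}+1\{\text{hiding}\}\,a^2N_{\rm out}.
$$
The Poisson moments satisfy
$$
\mathbb EN_gN_{\rm lab}=\frac{n(n+N)}{m^2Q}+\frac n{mQ}\lesssim\frac1{vmQ},\qquad\mathbb EN_gN_{\rm out}\lesssim\frac{N^2}{m^2Q}.\tag{C.3}
$$
Summing over the affected bins bounds the squared Hellinger distance between the two laws by a constant times
$$
\frac{a^2b^2}{\Lambda QHv}+1\{\text{hiding}\}\,\frac{a^4N^2}{\Lambda Qm}.\tag{C.4}
$$

**Step 5: conclusion.** Suppose that (C.4) is below a small constant. For an arbitrary estimator, let $\widehat t_{og}=\int\chi_o\Omega_g\,d\widehat P_1$. By Step 4, $\sigma_{og}\widehat t_{og}\le0$ with probability at least $1/4$. With probability at least $1/8$, this event and (C.1) both occur. Since
$$\|\widehat P_1-P_{X\mid Y=1}\|_*\gtrsim L^{-\gamma}\sum_{o,g}|\widehat t_{og}-t_{og}|,$$
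we conclude that $\mathfrak M^2\gtrsim L^{-2\gamma}a^2b^2/H$.

For hiding, take $Q=D/\Lambda$ and $a^2=c^2\min\{A^2,Dv/b^2,\Delta\}$. Then (C.4) is small, and $\mathfrak M^2\gtrsim L^{-2\gamma}\mathcal E_{\rm hide}$, where
$$\mathcal E_{\rm hide}=\min\{A^2b^2,\ Dv,\ b^2\Delta\}.$$

For masking, take $a^2=c^2\min\{A^2,\Lambda H^2v/b^2\}$. Then $\mathfrak M^2\gtrsim L^{-2\gamma}\min\{A^2b^2/H,\Lambda Hv\}$. Choose the dyadic $H\in[1,D/\Lambda]$ nearest to $Ab/\sqrt{\Lambda v}$. This gives $\mathfrak M^2\gtrsim L^{-2\gamma}\mathcal E_{\rm mask}$, where
$$\mathcal E_{\rm mask}=\min\{A^2b^2,\ Dv,\ Ab\sqrt{\Lambda v}\}.$$
Finally, $\mathcal E\asymp\mathcal E_{\rm mask}+\mathcal E_{\rm hide}$. No step used $\beta>0$. ∎

### D. Proof of Theorem 3

Put $v=m/(nN)$. Algorithm 1 uses the labeled $X_i$ only in the last band. Instead, make every level in $(M_1,M_3]$ a separate band, and estimate the remaining levels by zero. For a single level we still have $\sup_r\mathbb E\xi(r)^2\lesssim m/n=Nv$, so the proofs of (A.6) and Lemma 2 are unchanged.

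At level $L$, the omitted latent levels cost $O(A^2b^2)$ in squared error, evaluated at $M_3$. There $Dv\ge1$ and $\Delta\ge1$, so $A^2b^2=\mathcal E(L,M_3)$. Thus (B.2) holds. The rest of Appendix B uses only $v\le m/(nN)$, and the upper bound follows.

For the lower bound, follow Appendix C without observing $U$ at the labeled points. Then $N_g$ and $N_{\rm lab}$ are independent, so $\mathbb EN_gN_{\rm lab}=nN/(m^2Q)=1/(vmQ)$. This is (C.3) with the new $v$, and the other steps are unchanged. For the last claim, take $L=1$ and $M^{2s+k}=nN$, for which $\mathcal E=v=M^{-2s}$. ∎

### E. Proofs of the corollaries

For $D\le m$ we have $A^2b^2\le L^{-2\alpha}$, and also $A^2b^2\le L^{-2\beta}$ if $\ell=k$. Therefore
$$
L^{-2\gamma}\min\{A^2b^2,\ \Lambda/n+D/N\}\lesssim\rho_0^2.\tag{E.1}
$$
Put $x=nN^{-2s/k}$.

**Proof of Corollary 4.1(a).** If $m\ge N$, then $\mathcal E\le M^{-2s}\le N^{-2s/k}$. If $m<N$, the arithmetic–geometric mean inequality and $b^4\le M^{-2s}$ give
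$$Ab\sqrt{\Lambda v}+b^2\Delta\le\Lambda/n+D/N+2M^{k-2s}/N.$$
Here $M^{k-2s}/N\le N^{-1}+N^{-2s/k}$. Now apply (E.1). ∎

**Proof of Corollary 4.1(b).** Since $k\le d$, the constraint $D\le m$ gives $L\le M$ and $Ab=M^{-s}$.

*Masking, upper bound.* Since $s<k/2$, the quantity $M^{-s}\sqrt v$ is largest at $m=N$. Hence $\mathcal E_{\rm mask}\le n^{-1}\min\{D,\sqrt{x\Lambda}\}$. Pairs with $\Lambda\ge x$ are covered by (E.1), so assume $\Lambda<x$.

The two entries agree at $L^{2d-\ell}=x$, where $L^{-2\gamma}D/n=\rho_{\rm mask}^2$. If $\gamma\ge\ell/4$, this point maximizes $L^{-2\gamma}\min\{D,\sqrt{x\Lambda}\}$. Otherwise $\ell=k$ and this expression increases with $L$, so $L^{-2\gamma}\mathcal E_{\rm mask}\le x^{1-2\gamma/k}/n$. That is at most $\rho_0^2$, because $x\le n^{1-2\beta/k}\le n^{k/(2\beta+k)}$.

*Masking, lower bound.* If $x<1$, then $\rho_{\rm mask}\le n^{-1/2}$. Otherwise take $m=N$ and $L^{2d-\ell}=x$. Then $D\le x\le m$ and $\mathcal E_{\rm mask}=D/n$.

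*Hiding, upper bound.* Pairs with $L>L_1$ are covered by (E.1). So are all pairs if $\beta\ge k/4$, since then $b^2\Delta\le D/N$. Otherwise $b^2\Delta$ increases with $M$ and equals $M^{-2s}$ at $M^{4\alpha+k}=N^2/D$. With $\kappa=2s/(4\alpha+k)<1$, this gives
$$L^{-2\gamma}\mathcal E_{\rm hide}\le L^{-2\gamma}\min\{D/n,\ (D/N^2)^\kappa\}.$$
On $[1,L_1]$, the right side is maximized at an endpoint or where its two entries agree. At $L=1$ it is at most $1/n$. At $L=L_1$ it is $O(L_1^{-2\gamma-2\alpha})$, because $(4\alpha+d)\kappa\ge2\alpha$. The entries agree at $D^{1-\kappa}=nN^{-2\kappa}$, where the value is $\rho_{\rm hide}^2$.

*Hiding, lower bound.* Take this last $D$, which is at most $n$. If $D<1$, then $\rho_{\rm hide}\le n^{-1/2}$. Otherwise let $M^{4\alpha+k}=N^2/D$, so that $M^{-2s}=b^2\Delta=D/n$. Since $\alpha\le\beta$,
$$m\ge M^{k+2\alpha-2\beta}=N^2/n\ge N\ge D.$$
Hence $v=1/n$ and $\mathcal E_{\rm hide}=D/n$. ∎

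**Proof of Corollary 4.2.** Here $\rho_0\asymp n^{-1/2}+N^{-(\alpha+\gamma)/(2\alpha+d)}$. Sufficiency of the threshold follows from Corollary 4.1(a), and necessity of its first entry from $\rho\ge\rho_0$.

If $t<k/(2s)$, then $x$ grows as a positive power of $n$. Take $m=N$ and $L=n^\varepsilon$, with $\varepsilon>0$ so small that $L\le M$, $D\le m$ and $D^2\le x$ for large $n$. Then $\mathcal E_{\rm mask}=D/n$, so $\rho\ge n^{-1/2+\varepsilon(d/2-\gamma)}$. ∎
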